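# Online Convex Optimization with Hard Constraints: The Price of a Dynamic Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

For online convex optimization with adversarial hard constraints, the RECOO algorithm of Guo, Liu, Wei and Ying has $O(T^{3/4})$ cumulative violation and $O((1+P)\sqrt T)$ regret against every feasible comparator of path length $P$. With a static baseline, the violation has since been lowered to $\tilde O(\sqrt T)$. We prove that with the dynamic baseline *the exponent $3/4$ cannot be lowered* in a dimension-free bound. Every algorithm with this regret guarantee has $\Omega(T^{3/4})$ violation in dimension $\lceil\sqrt T\rceil$, even when the constraints share a feasible point and the loss is one known strongly convex function. Asking for the optimal regret $O(\sqrt{(1+P)T})$ for all $P$ forces linear violation, already in dimension three.

We then determine the whole dimension-free trade-off for convex Lipschitz problems on bounded domains with a common feasible point. Prescribe a regret bound for each path length, a Slater margin $\epsilon\in[0,1/8]$, and a budget $\Delta\ge1$ on the variation of the constraints. The optimal violation is $\min\{\Delta,H\}$, where $H$ solves an explicit scalar equation. The lower and upper bounds agree up to absolute constant factors in regret and violation. The matching algorithm knows $T$ and $\epsilon$ and observes each constraint function after acting. For the regret guarantee of RECOO, the answer is $\Theta(\min\{\Delta,T^{3/4},\sqrt T/\epsilon\})$. Hence, without Slater's condition, RECOO is order-wise optimal at every level of constraint variation.

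## 1 Introduction

In constrained online convex optimization (COCO), a learner commits to a decision $x_t$ and only then sees a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. With hard constraints, slack in one round does not offset a violation in another, and the learner is charged
$$\mathcal V(T):=\sum_{t=1}^Tg_t^+(x_t).$$
When the environment changes, it is natural to compare the learner's loss with that of a moving sequence $u_1,\dots,u_T$ with $g_t(u_t)\le0$. The regret is then allowed to grow with the path length $P$ of that sequence.

Guo et al. [1] analyzed this baseline in two settings.

- **Fixed constraints.** RECOO has $O((1+P)\sqrt T)$ regret and $O(1)$ violation. A version with expert tracking has the optimal $O(\sqrt{(1+P)T})$ regret and $O(\log T)$ violation.
- **Adversarial constraints.** RECOO has $O((1+P)\sqrt T)$ regret and $O(T^{3/4})$ violation.

The adversarial result appears to leave room in two places. The regret is linear in $P$, although $\sqrt P$ is possible for fixed constraints. The violation is $T^{3/4}$, although Sinha and Vaze [2] obtained $O(\sqrt T\log T)$ for the static baseline. A later algorithm of Supantha and Sinha [3], built on a different principle, arrives at the same two bounds as RECOO. This paper shows that both losses are forced, and finds the best violation compatible with any other regret guarantee.

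### 1.1 Main contributions

All results concern convex Lipschitz functions on a bounded domain, with a point that satisfies every constraint with margin $\epsilon\ge0$. As in [1], upper bounds must hold with constants that do not depend on the dimension, and "optimal" refers to such bounds.

**Lower bounds:** The following hold for randomized algorithms against an oblivious adversary, with a single strongly convex loss that is known in advance (Theorem 1).

- For $\epsilon=0$, regret $O((1+P)\sqrt T)$ for all $P$ forces $\Omega(T^{3/4})$ violation in dimension $\lceil\sqrt T\rceil$.
- If the constraints have total variation at most $\Delta$, this bound becomes $\Omega(\min\{\Delta,T^{3/4}\})$. RECOO matches it without knowing $\Delta$.
- Regret $O(\sqrt{(1+P)T})$ for all $P$ forces $\Omega(T)$ violation under adversarial constraints, even in $\mathbb R^3$ with Slater margin $1/300$.

**The full trade-off:** A *regret profile* $R$ prescribes a regret bound $R(p)$ for each path length $p$. Let $m_k$ count the integers $0\le p<T$ with $R(p)\le4^{-k}T$, and let $H>0$ solve
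$$H^2=T\sum_{k\ge0}\big(m_k-4^{-k}\epsilon H\big)^+.$$
For $\epsilon\le1/8$ and every profile in the sense of Section 2, the optimal violation is $\min\{\Delta,H\}$, up to absolute constant factors in regret and violation (Theorems 2 and 3). The matching algorithm is given $T$, $R$ and $\epsilon$. Table 1 lists some cases.

| Regret required | Earlier violation bound ($\epsilon=0$) | Optimal violation |
|---|---|---|
| $O((1+P)\sqrt T)$, all $P$ | $O(T^{3/4})$ [1, 3] | $\Theta(\min\{T^{3/4},\sqrt T/\epsilon\})$ |
| $O((1+P)^\kappa\sqrt T)$, all $P$, $\frac12<\kappa<1$ | N/A | $\Theta(\min\{T^{\frac12+\frac1{4\kappa}},T^{\frac1{2\kappa}}/\epsilon\})$ |
| $O(\sqrt{(1+P)T})$, all $P$ | $O(T)$ in the worst case [3] | $\Theta(T)$ |
| $O(\sqrt{(1+P)T})$, one known $P\le cT$ | $\tilde O(\sqrt{(1+P)T})$ [4] | $\Theta\Big(\sqrt{(1+P)T\log\min\{\frac T{1+P},\frac1\epsilon\}}\Big)$ |

Table 1: Dimension-free violation under adversarial constraints with margin $\epsilon\in[0,1/8]$. Here $c>0$ is a small constant. Under a variation budget, take the minimum with $\Delta$.

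**Analysis:** Both directions rest on one observation. A learner that violates a constraint has been playing where no comparator could, and this earns it credit in the regret bound. The algorithm spends the credit on smaller steps and on a safety margin. The adversary cancels the credit by raising the stakes geometrically. The equation for $H$ records how many times this can happen at each level of the stakes.

### 1.2 Related work

**Static baseline:** Sinha and Vaze [2] proved $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation, and an $\Omega(\sqrt T)$ lower bound in high dimension. To our knowledge, that was also the best lower bound known under the dynamic guarantee of RECOO. Yi et al. [5] reduce hard violation under Slater's condition. Dimension-dependent improvements appear in [6, 7]. They work with the intersection of all past constraints, which a dynamic comparator may leave.

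**Dynamic baseline:** Without constraints, the optimal regret is $\Theta(\sqrt{(1+P)T})$, and it is attainable for all $P$ at once [8]. With adversarial constraints, Lekeufack and Jordan [4] treat a known $P$. The closest work is [3], which does not need a common feasible point. Besides the bounds above, it attains $O(\sqrt{(1+P)T})$ regret for all $P$, with a violation bound that depends on the path length of the per-round minimizers and can be linear. Theorem 1 shows that this linear worst case is unavoidable.

**Slowly varying constraints:** Upper bounds on violation in terms of constraint variation are known [9, 10], and [11] obtains zero violation for sufficiently slow changes under additional assumptions. Our contribution regarding $\Delta$ is the matching lower bound.

**Techniques used:** Revealing a hidden point one coordinate at a time is a standard device in convex body chasing [12] and underlies the lower bound of [2]. Repeating a hard instance over blocks follows [8]. The threat of stopping the game at one of several growing scales is used in [13, 7]. Our algorithm takes its grid of step sizes from [8] and extends the self-bounding inequality of [1]. Squared violations were studied in [14], penalties that grow with past violation are central to [2], and moving toward a strictly feasible point is a standard use of Slater's condition.

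## 2 COCO-Hard with a dynamic baseline

At round $t\in[T]$, the learner chooses $x_t$ in a known set $\mathcal X\subset\mathbb R^d$. It then observes a subgradient $\nabla_t$ of $f_t$ at $x_t$ and the function $g_t$. Our lower bounds hold even if all of $f_t$ is revealed. We normalize the diameter and the Lipschitz constants to one, and read $1/0$ as $\infty$.

**Assumption 1** *The set $\mathcal X$ is compact and convex, with Euclidean diameter at most $1$.*

**Assumption 2** *Each $f_t$ and $g_t$ is convex and $1$-Lipschitz on $\mathcal X$, and $\|\nabla_t\|\le1$.*

**Assumption 3** *Some $x^\circ\in\mathcal X$, unknown to the learner, has $g_t(x^\circ)\le-\epsilon$ for all $t$, where $\epsilon\ge0$.*

**Assumption 4** *With $g_0:=0$, we have $\sum_{t=1}^T\sup_{x\in\mathcal X}|g_t^+(x)-g_{t-1}^+(x)|\le\Delta$, where $\Delta\ge1$.*

Let $\mathcal I(\Delta,\epsilon)$ be the class of such instances, over all dimensions. Assumptions 1–3 give $0\le g_t^+\le1$. Thus fixed constraints satisfy Assumption 4 with $\Delta=1$, and $\mathcal I(T,0)$ is the adversarial setting of [1].

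**Regret** A comparator $u=(u_1,\dots,u_T)\in\mathcal X^T$ is *feasible* if $g_t(u_t)\le0$ for all $t$. Its path length and the regret against it are
$$P(u):=\sum_{t=2}^T\|u_t-u_{t-1}\|\le T-1,\qquad\mathcal R(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le T.$$

**Regret profiles** A *profile* is a nondecreasing function $R:\{0,\dots,T-1\}\to(0,\infty]$ with
$$R(p)\ge\sqrt{(1+p)T}\quad\text{for all }p,\qquad R(0)\le T.$$
Up to a constant factor, the first condition is necessary even without constraints [8]. The second excludes vacuous guarantees. For $C>0$, an algorithm *attains $CR$* on $\mathcal I(\Delta,\epsilon)$ if $\mathbb E\,\mathcal R(u)\le CR(p)$ for every instance in the class, every $p$, and every feasible $u$ with $P(u)\le p$.

For $k\ge0$, put
$$r_k:=4^{-k}T,\qquad m_k:=|\{p:R(p)\le r_k\}|.$$
Then $m_0\ge1$, and only finitely many $m_k$ are nonzero. Define $H=H(R,\epsilon)>0$ by
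$$H^2=T\sum_{k\ge0}a_k,\qquad a_k:=\big(m_k-4^{-k}\epsilon H\big)^+.\tag{1}$$
The solution exists and is unique: the left side increases from zero, and the right side is continuous, nonincreasing, and positive at $H=0$. Either $\epsilon H\ge m_0/2$ or $a_0\ge m_0/2$, so
$$H\ge\min\Big\{\sqrt{m_0T/2},\ \frac{m_0}{2\epsilon}\Big\}.\tag{2}$$

## 3 Lower bounds on the violation

The first theorem asks only for a small linear regret.

**Theorem 1** *Let $d\ge3$, $\epsilon\in[0,1/300]$, $\Delta\ge1$ and $P\in\{0,\dots,T-1\}$. Consider the instances in $\mathcal I(\Delta,\epsilon)$ with $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1/2\}$ and $f_t(x)=\frac12\|x-\frac12e_1\|^2$ for all $t$. Suppose that on each of them an algorithm has $\mathbb E\,\mathcal R(u)\le T/24$ for all feasible $u$ with $P(u)\le P$. Then on one of them*
$$\mathbb E\,\mathcal V(T)\ge c\min\Big\{\Delta,\ \sqrt{(1+P)T},\ (1+P)\sqrt d,\ \frac{1+P}\epsilon\Big\},$$
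*where $c>0$ is an absolute constant.*

**Remark 1 (RECOO is optimal)** Suppose the regret is at most $C(1+P(u))\sqrt T$ for all feasible $u$, with $C\ge1$ fixed and $T$ large. Taking $1+P=\lfloor\sqrt T/(24C)\rfloor$ and $d=\lceil\sqrt T\rceil$ gives
$$\mathbb E\,\mathcal V(T)=\Omega\big(\min\{\Delta,\ T^{3/4},\ \sqrt T/\epsilon\}\big).$$
Now run RECOO with $\alpha_t=\eta_t=\sqrt t$ and $\gamma_t=t^{3/2}$. Under Assumptions 1–3, Theorem 3 and inequality (8) of [1] give
$$\mathcal R(u)\le\big(\tfrac32+2P(u)\big)\sqrt{T+1},\qquad\mathcal V(T)\le10\,T^{3/4},\qquad\sum_tg_t^+(x_{t+1})\le4.$$
The last bound implies $\mathcal V(T)\le\Delta+4$. So RECOO is order-wise optimal for every $\Delta\ge1$ whenever $\epsilon\le T^{-1/4}$. For $\epsilon=0$, our constraint functions are nonnegative, so the lower bound also applies to the soft violation $\sum_tg_t(x_t)$.

**Remark 2 (Two guarantees that no algorithm has)** Suppose the regret is at most $C\sqrt{(1+P(u))T}$ for all feasible $u$. Taking $1+P=\lfloor T/(24C)^2\rfloor$ and $d=3$ gives violation $\Omega(\min\{\Delta,T\})$. Thus the expert-tracking result of [1] cannot be extended to adversarial constraints, although it is sometimes quoted in that form.

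For strongly convex losses, Table 2 of [1] lists dynamic regret $O(P_T\sqrt T)$ together with violation $O(\sqrt{T\log T})$. Our loss is $1$-strongly convex, so Remark 1 rules out this pair as a dimension-free bound. The theorems of [1] do not assert the pair, since they obtain its two halves with different learning rates.

The next theorem covers every profile.

**Theorem 2** *Let $T\ge16$, $\epsilon\in[0,1/8]$, $\Delta\ge1$, and let $R$ be a profile. If an algorithm attains $R/14400$ on $\mathcal I(\Delta,\epsilon)$, then on some instance in this class, of dimension at most $2T+1$,*
$$\mathbb E\,\mathcal V(T)\ge10^{-6}\min\{\Delta,H(R,\epsilon)\}.$$

Both proofs draw a random instance independently of the learner. Every realization lies in the required class, so the regret guarantee can be averaged over the draw. A lower bound on the average violation then holds for at least one realization.

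### 3.1 Proof of Theorem 1

The building block is a *phase* with positive integer parameters $(L,b,n)$, where $bn\le L$. It lasts $L$ rounds and reveals up to $b$ hidden points, each in $n$ steps.

The domain is the ball of radius $1/2$ around the origin. The phase uses $n+2$ of the coordinates, called $z\in\mathbb R$, $y\in\mathbb R^n$ and $s\in\mathbb R$. Draw independent uniform signs $\sigma_{j,i}$ for $j\in[b]$ and $i\in[n]$, and define the convex sets
$$K_{j,i}:=\Big\{(z,y):\ 0\le z\le\tfrac14,\quad|y_l|\le\tfrac z{\sqrt n}\ \text{ for all }l,\quad y_l=\tfrac{\sigma_{j,l}z}{\sqrt n}\ \text{ for }l\le i\Big\}.$$

The phase maintains a set $K$, initially $\mathbb R^{n+1}$. In each round, an independent coin shows heads with probability $\rho:=bn/(24L)$. The learner does not see the coin before it acts. A round is *live* if fewer than $bn$ cuts precede it, and a live round with heads is a *cut*. Cut number $(j-1)n+i$ replaces $K$ by $K_{j,i}$. After this possible update, the constraint of the round is
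$$g_t(x):=\tfrac12\operatorname{dist}\big((z,y),K\big)-2\epsilon s.\tag{3}$$

While $K$ is one of $K_{j,1},\dots,K_{j,n}$, the *phase comparator* has $z=1/4$ and $y=\sigma_j/(4\sqrt n)$, and its other coordinates are zero. Before the first cut it uses $j=1$. It is feasible, and its path length is at most $b-1$.

Let $z_t,y_t,s_t$ be the coordinates of $x_t$. With sums over the rounds of the phase, put
$$\bar z:=\frac1L\sum_t\mathbb Ez_t,\qquad\bar s:=\frac1L\sum_t\mathbb E|s_t|.$$
Both are at most $1/2$. The following lemma is proved in Appendix A.

**Lemma 1 (Cost of a Phase)** *Let $\epsilon\le1/8$.*

*(a) The constraints (3) are convex and $1$-Lipschitz, and they equal $-\epsilon$ at the point whose only nonzero coordinate is $s=1/2$. Suppose the phase starts the game or follows another phase with the same coordinate $s$. Then it adds at most $b\sqrt n$ to the sum in Assumption 4.*

*(b) If $\bar z\ge1/24$ and $\epsilon\bar s\sqrt n\le1/600$, the expected violation during the phase is at least $b\sqrt n/6000$.*

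To prove Theorem 1, put $J=1+P$ and run one phase, with $z$ as the first coordinate and
$$L=T,\qquad b=\min\{J,\lfloor\Delta\rfloor\},\qquad n=\Big\lfloor\min\Big\{\frac Tb,\ d-2,\ \frac1{(300\epsilon)^2},\ \frac{\Delta^2}{b^2}\Big\}\Big\rfloor.$$
Then $n\ge1$, $bn\le T$ and $b\sqrt n\le\Delta$. By Lemma 1(a), every realization is one of the instances in the theorem.

**Regret:** The phase comparator has path length at most $P$ and loses $1/16$ per round. The learner loses
$$f_t(x_t)=\tfrac12\|x_t\|^2-\tfrac12z_t+\tfrac18\ge\tfrac18-\tfrac12z_t.$$
The regret guarantee gives $\frac1{16}-\frac{\bar z}2\le\frac1{24}$, that is, $\bar z\ge1/24$.

**Violation:** Since $\epsilon\sqrt n\le1/300$ and $\bar s\le1/2$, Lemma 1(b) gives $\mathbb E\,\mathcal V(T)\ge b\sqrt n/6000$. If $b=\lfloor\Delta\rfloor$, then $b\sqrt n\ge\Delta/2$. Otherwise $b=J$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $d-2\ge d/3$, we get
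$$b\sqrt n\ge\frac1{\sqrt2}\min\Big\{\sqrt{JT},\ J\sqrt{d/3},\ \frac J{300\epsilon},\ \Delta\Big\}.\qquad\blacksquare$$

### 3.2 Proof of Theorem 2

We run one phase for each level $k$ that contributes to (1), with stakes proportional to $r_k$.

**Lengths of the phases:** Let $\mathcal K=\{k:a_k>0\}$ and $\tau_k=a_kT^2/H^2$. By (1), $\sum_k\tau_k=T$. For $k\in\mathcal K$ we have $1\le m_k\le T$, and monotonicity of $R$ gives
$$r_k\ge R(m_k-1)\ge\sqrt{m_kT}\ge\max\{m_k,4\}.\tag{4}$$
Set $L_k=\lfloor\tau_k/2+r_k/4\rfloor$. Then
$$\sum_{k\in\mathcal K}L_k\le\frac T2+\frac T3\le T,\qquad L_k\ge\frac{\tau_k}4+\frac{r_k}8.$$

**Numbers of cuts:** Define
$$\hat b_k=\Big\lceil\frac{m_k}8\Big\rceil,\qquad\hat n_k=\Big\lfloor\min\Big\{\frac{L_k}{\hat b_k},\ \Big(\frac{L_k}{\epsilon r_k}\Big)^2\Big\}\Big\rfloor.$$
The integer $L_k$ is at least $r_k/8\ge\max\{m_k/8,\epsilon r_k\}$. Hence $\hat b_k\le L_k$ and $\hat n_k\ge1$.

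We have $\hat b_kL_k\ge m_k\tau_k/32$ and $m_k\ge a_k=\tau_kH^2/T^2$. Since $a_k>0$, we also have $m_k>\epsilon r_kH/T$. Therefore
$$\hat b_k\sqrt{\hat n_k}\ge\frac1{\sqrt2}\min\Big\{\sqrt{\hat b_kL_k},\ \frac{\hat b_kL_k}{\epsilon r_k}\Big\}\ge\frac{\tau_kH}{46\,T},$$
and so $\sum_k\hat b_k\sqrt{\hat n_k}\ge H/46$.

To respect the variation budget, choose integers $0\le b_k\le\hat b_k$ and $1\le n_k\le\hat n_k$ with
$$\tfrac12\min\{\Delta,H/46\}\le B:=\sum_{k\in\mathcal K}b_k\sqrt{n_k}\le\Delta.\tag{5}$$
To find them, start with all $n_k=1$, one $b_k=1$ and the other $b_k=0$, so that $B=1$. Raise the $b_k$, and then the $n_k$, one unit at a time up to their limits. No step more than doubles $B$. The last configuration with $B\le\Delta$ therefore satisfies (5). Discard the levels with $b_k=0$.

**The instance:** Run independent phases $(L_k,b_k,n_k)$ in order of *decreasing* $k$. Each has its own coordinates $(z^{(k)},y^{(k)})$, and all share the coordinate $s$. The dimension is $1+\sum_k(n_k+1)\le2T+1$. During phase $k$, the loss is
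$$f_t(x)=\frac{|s|}2-\frac{A_k}{L_k}z^{(k)},\qquad A_k:=\frac{r_k}{600}.$$
It is convex and $1$-Lipschitz because $A_k/L_k\le8/600$. After the last phase, the losses are zero and the constraint stays unchanged.

Define the instance *stopped at $k$* in the same way, but treat phase $k$ as the last one. By Lemma 1(a) and (5), the full instance and all stopped instances belong to $\mathcal I(\Delta,\epsilon)$. Up to the end of phase $k$, the learner behaves identically on the full instance and on the instance stopped at $k$.

**Regret:** On the instance stopped at $k$, extend the comparator of phase $k$ by keeping it constant before and after that phase. It vanishes on $s$ and on the coordinates of earlier phases, so it is feasible throughout. Its path length is at most $b_k-1\le m_k-1$, and its total loss is $-A_k/4$. By (4), the expected regret against it is at most $r_k/14400=A_k/24$.

Before phase $k$, the learner's total loss is at least $-\frac12\sum_{l>k}A_l\ge-A_k/6$. Writing $\bar z_k,\bar s_k$ for the averages in phase $k$, we obtain
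$$-\frac{A_k}6+\frac{L_k\bar s_k}2-A_k\bar z_k+\frac{A_k}4\le\frac{A_k}{24},\qquad\text{that is,}\qquad\frac{L_k\bar s_k}2\le A_k\Big(\bar z_k-\frac1{24}\Big).$$
Thus $\bar z_k\ge1/24$. Since $\bar z_k\le1/2$, also $\bar s_k\le A_k/L_k$.

**Violation:** The choice of $\hat n_k$ gives $\epsilon\sqrt{n_k}\le L_k/r_k$, so $\epsilon\bar s_k\sqrt{n_k}\le A_k/r_k=1/600$. Lemma 1(b) now applies to every phase of the full instance. Summing and using (5),
$$\mathbb E\,\mathcal V(T)\ge\frac B{6000}\ge10^{-6}\min\{\Delta,H\}.\qquad\blacksquare$$

## 4 CREDO: A credit-based online optimization algorithm

We now give an algorithm that matches Theorem 2.

---

**CREDO**

**Initialization:** The inputs are $T$, $R$ and $\epsilon$. Set $\mu=896H/T$, $W_0=0$ and $\beta_1=0$. The experts are $i=0,\dots,\lfloor\frac12\log_2T\rfloor$, with prior probabilities $\pi_i\propto2^{-i}$. Choose the points $x_{i,1}$ and an anchor $o_1$ arbitrarily in $\mathcal X$.

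For $t=1,\dots,T$:

- **Set:**
$$\lambda_t=\frac1{28}\min_{p:\,R(p)\le T}\frac{W_{t-1}+R(p)}{1+p},\qquad\alpha_{i,t}=2\lambda_t+2^{-i}\sqrt T,\qquad\eta_t=\frac1{4\lambda_t+\sqrt T}.$$
- **Decision:** Form the probabilities $w_{i,t}\propto\pi_i\exp(-\eta_t\sum_{\tau<t}\ell_{i,\tau})$ and the average $\bar x_t=\sum_iw_{i,t}x_{i,t}$. Let $\delta_t=\min\{1,2\beta_t/\epsilon\}$, or $\delta_t=0$ if $\epsilon=0$. Play
$$x_t=(1-\delta_t)\bar x_t+\delta_to_t.$$
- **Observe:** Receive $\nabla_t$ and $g_t$. Put $v_t=g_t^+(\bar x_t)$.
- **Credit update:** $W_t=W_{t-1}+\lambda_tv_t^2$.
- **Expert update:**
$$\ell_{i,t}=\langle\nabla_t,x_{i,t}-\bar x_t\rangle+\lambda_tg_t^+(x_{i,t})^2,$$
$$x_{i,t+1}=\arg\min_{x\in\mathcal X:\,g_t(x)\le0}\ \langle\nabla_t,x\rangle+\alpha_{i,t}\|x-x_{i,t}\|^2.$$
- **Margin update:** Let $o_{t+1}$ be the projection of $o_t$ onto $\{x\in\mathcal X:g_t(x)\le-\epsilon\}$. Call round $t$ *guarded* if $\epsilon\mu\lambda_t\ge4$. Put $\tilde v_t=v_t$ in guarded rounds and $\tilde v_t=0$ otherwise, and set
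$$\beta_{t+1}=\big(\max\{\beta_t,\tilde v_t\}-\mu\big)^+.$$

---

A larger $\lambda_t$ slows the experts down, which reduces violation. It also adds about $(1+p)\lambda_t$ to the regret against a comparator of path length $p$. CREDO takes $\lambda_t$ as large as the allowance $R(p)$ and the credit $W_{t-1}$ can cover for every $p$. Once $\lambda_t$ is large enough, the credit also pays for a safety margin $\beta_t$. The margin rises after a violation and decays at rate $\mu$. For $\epsilon=0$, no round is guarded and the algorithm plays $\bar x_t$.

**Theorem 3** *Let $T\ge16$, $\epsilon\in[0,1/8]$, $\Delta\ge1$, and let $R$ be a profile. CREDO attains $8R$ on $\mathcal I(\Delta,\epsilon)$, and on every instance in this class*
$$\mathcal V(T)\le\min\{\Delta,\ 1000\,H(R,\epsilon)\}.$$

**Remark 3** CREDO does not use $\Delta$. It is deterministic, so the theorem also holds against an adaptive adversary. We have not optimized the constants.

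Solving (1) gives the entries of Table 1. The calculation is in Appendix C.

**Corollary 1** *Fix $C\ge16$. There is $c>0$ such that the following hold for all large $T$, all $\epsilon\in[0,1/8]$ and all $\Delta\ge1$. The constant $c$ and the implied constants depend only on $C$.*

*(a) Let $\kappa\in[1/2,1]$. Among algorithms with $\mathbb E\,\mathcal R(u)\le C(1+P(u))^\kappa\sqrt T$ for all feasible $u$, the optimal worst-case expected violation on $\mathcal I(\Delta,\epsilon)$ is*
$$\Theta\Big(\min\big\{\Delta,\ T^{\frac12+\frac1{4\kappa}},\ T^{\frac1{2\kappa}}/\epsilon\big\}\Big).$$

*(b) Let $0\le P\le cT$ be an integer. Among algorithms with $\mathbb E\,\mathcal R(u)\le C\sqrt{(1+P)T}$ for all feasible $u$ with $P(u)\le P$, it is*
$$\Theta\Big(\min\Big\{\Delta,\ \sqrt{(1+P)\,T\,\log\min\{T/(1+P),\,1/\epsilon\}}\Big\}\Big).$$

### 4.1 Proof of Theorem 3

We use two lemmas, proved in Appendix B. The first extends the self-bounding property of [1] to the averaged experts.

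**Lemma 2 (Credit Inequality)** *For $p\in\{0,\dots,T-1\}$ and every feasible $u$ with $P(u)\le p$,*
$$\sum_{t=1}^T\langle\nabla_t,\bar x_t-u_t\rangle+\frac{W_T}2\le7.5\sqrt{(1+p)T}+7(1+p)\lambda_T.$$

The second bounds the cost and the benefit of the margin.

**Lemma 3** *We have $\sum_t\delta_t\le W_T/4$ and*
$$\mathcal V(T)\le\sum_{t\text{ unguarded}}v_t+1+\mu T+\min\Big\{\sqrt T,\frac1{2\epsilon}\Big\}.$$

**Regret bound:** Let $u$ be feasible with $P(u)\le p$. If $R(p)>T$, there is nothing to prove. Otherwise the definition of $\lambda_T$ gives $7(1+p)\lambda_T\le(W_T+R(p))/4$. Lemma 2 then yields
$$\sum_t\langle\nabla_t,\bar x_t-u_t\rangle+\frac{W_T}4\le8R(p).\tag{6}$$
Since $\|x_t-\bar x_t\|\le\delta_t$, convexity and Lemma 3 give
$$\mathcal R(u)\le\sum_t\langle\nabla_t,\bar x_t-u_t\rangle+\sum_t\delta_t\le8R(p).$$

**Violation bound in terms of $\Delta$:** For $t\ge2$, the point $x_t$ is a convex combination of points that satisfy $g_{t-1}\le0$. Hence $g_{t-1}^+(x_t)=0$ for all $t\ge1$, and Assumption 4 gives $\mathcal V(T)\le\Delta$.

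**Violation bound in terms of $H$:** Apply (6) to the constant comparator $x^\circ$ with $p=0$. The sum is at least $-T$ and $R(0)\le T$, so
$$W_T\le36T.\tag{7}$$

Let $p_t$ attain the minimum in $\lambda_t$, and put $U_t=W_{t-1}+R(p_t)$. Define the *level* of round $t$ as the largest $k\ge0$ with $\min\{U_t,T\}\le r_k$. A round of level $k$ satisfies
$$\lambda_t>\frac{r_k}{112\,m_k}\qquad\text{and}\qquad W_t\le36\,r_k.\tag{8}$$
For the first inequality, $R(p_t)\le\min\{U_t,T\}\le r_k$ gives $1+p_t\le m_k$, and maximality of $k$ gives $U_t>r_k/4$. The second follows from (7) if $k=0$. If $k\ge1$, then $U_t\le r_k$, and $W_t\le W_{t-1}+\lambda_t\le2U_t$.

The sum of $\lambda_tv_t^2$ over the rounds of level $k$ is at most the value of $W_t$ at the last such round. By (8),
$$\sum_{t\text{ of level }k}v_t^2\le36\cdot112\,m_k=4032\,m_k.\tag{9}$$

Suppose level $k$ contains an unguarded round. Then (8) gives $\epsilon\mu r_k<448\,m_k$. Substituting $\mu=896H/T$, we get $4^{-k}\epsilon H<m_k/2$, and hence $m_k\le2a_k$. Summing (9) over these levels and using (1),
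$$\sum_{t\text{ unguarded}}v_t^2\le8064\sum_ka_k=\frac{8064\,H^2}T.$$
By Cauchy–Schwarz, $\sum_{t\text{ unguarded}}v_t\le90H$.

Finally, (2) gives $H\ge1$ and $\min\{\sqrt T,1/(2\epsilon)\}\le2H$. Lemma 3 therefore yields
$$\mathcal V(T)\le90H+H+896H+2H\le1000H.\qquad\blacksquare$$

## 5 Conclusions

We determined, up to constant factors, the dimension-free trade-off between dynamic regret and hard violation for convex Lipschitz problems with a common feasible point. Without Slater's condition, the violation of RECOO is optimal for its regret guarantee at every level of constraint variation, and strong convexity does not reduce it. Under that guarantee, a Slater margin helps only once it exceeds the order $T^{-1/4}$. The $T^{3/4}$ lower bound uses dimension of order $\sqrt T$. For $3\le d\le\sqrt T$, Theorem 1 gives $\Omega(\sqrt{dT})$, and we have not proved a matching upper bound in that range.

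## A Proof of Lemma 1

**(a)** The function (3) is convex, with Lipschitz constant at most $\frac12+2\epsilon\le1$. Every set $K$ contains the origin. This gives the value $-\epsilon$ at the stated point. It also shows that the term $\frac12\operatorname{dist}$ lies in $[0,1/4]$ on $\mathcal X$.

Since $|g^+-h^+|\le|g-h|$, it suffices to bound the changes in $g$. There are three kinds.

- Passing from the previous constraint to the initial function $-2\epsilon s$ costs at most $1/4$. This includes the case where the previous constraint is $g_0=0$.
- Each of the at most $b$ cuts with $i=1$ costs at most $1/4$.
- For $i\ge2$, we have $K_{j,i}\subset K_{j,i-1}$. Any point of $K_{j,i-1}$ can be moved into $K_{j,i}$ by changing $y_i$ by at most $1/(2\sqrt n)$. So this cut costs at most $1/(4\sqrt n)$.

The total is at most $\frac14+b\big(\frac14+\frac{\sqrt n}4\big)\le b\sqrt n$.

**(b)** Condition on the learner's randomness and on all coins and signs used before round $t$. This determines $x_t$, whether the round is live, and the index $(j,i)$ of the next cut. The coin of round $t$ and the sign $\sigma_{j,i}$ remain independent, with their original distributions.

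The set $K_{j,i}$ lies in the hyperplane $y_i=\sigma_{j,i}z/\sqrt n$, whose defining linear form has norm $\sqrt{1+1/n}\le\sqrt2$. Averaging over the sign,
$$\mathbb E_{\sigma_{j,i}}\operatorname{dist}\big((z_t,y_t),K_{j,i}\big)\ge\frac{|y_{t,i}-z_t/\sqrt n|+|y_{t,i}+z_t/\sqrt n|}{2\sqrt2}\ge\frac{z_t}{\sqrt{2n}}.$$
Use $g_t^+\ge g_t$ at cuts and $g_t^+\ge0$ in other rounds. This gives
$$\mathbb E\,g_t^+(x_t)\ge\rho\Big(\frac{\mathbb E[z_t\mathbf 1\{t\text{ live}\}]}{2\sqrt{2n}}-2\epsilon\,\mathbb E|s_t|\Big).$$

A round fails to be live only if the phase has at least $bn$ heads. By Markov's inequality, this has probability at most $\rho L/(bn)=1/24$. Since $z_t\le1/2$, we get $\mathbb E[z_t\mathbf 1\{t\text{ live}\}]\ge\mathbb Ez_t-1/48$. Summing over the phase, the expected violation is at least
$$\frac{bn}{24}\Big(\frac{\bar z-1/48}{2\sqrt{2n}}-2\epsilon\bar s\Big)\ge\frac{b\sqrt n}{24}\Big(\frac1{96\sqrt2}-\frac1{300}\Big)\ge\frac{b\sqrt n}{6000}.\qquad\blacksquare$$

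## B Proofs of the lemmas for Theorem 3

The credit $W_t$ is nondecreasing in $t$. Hence $\lambda_t$ and $\alpha_{i,t}$ are nondecreasing, and $\eta_t$ is nonincreasing.

### B.1 An auxiliary lemma

The following bound for exponential weights is standard (see [15]). We include its proof.

**Lemma 4** *For every expert $i$,*
$$\sum_t\sum_jw_{j,t}\big(\ell_{j,t}-\eta_t\ell_{j,t}^2\big)\le\sum_t\ell_{i,t}+\frac{\ln(1/\pi_i)}{\eta_T}.$$

**Proof** Let $\Phi_t(\eta)=-\frac1\eta\ln\sum_j\pi_j\exp(-\eta\sum_{\tau\le t}\ell_{j,\tau})$, so that $\Phi_0=0$. By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. We have $\eta_t\ell_{j,t}\ge-1$, and $e^{-a}\le1-a+a^2$ for $a\ge-1$. Together with $\ln x\le x-1$, this gives
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\sum_jw_{j,t}e^{-\eta_t\ell_{j,t}}\ge\sum_jw_{j,t}\big(\ell_{j,t}-\eta_t\ell_{j,t}^2\big).$$
Since $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$ for $t\ge2$, the left sides sum to at most $\Phi_T(\eta_T)$. Keeping only the term $j=i$ in $\Phi_T(\eta_T)$ proves the claim. $\blacksquare$

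### B.2 Proof of Lemma 2

**One expert:** Fix $i$ and $t$, and write $x=x_{i,t}$, $x'=x_{i,t+1}$ and $\alpha=\alpha_{i,t}$. The point $x'$ minimizes a $2\alpha$-strongly convex function over a convex set containing $u_t$. Therefore
$$\langle\nabla_t,x'-u_t\rangle+\alpha\|x'-x\|^2\le\alpha\|u_t-x\|^2-\alpha\|u_t-x'\|^2.$$
We have $\langle\nabla_t,x-x'\rangle\le\frac1{2\alpha}+\frac\alpha2\|x-x'\|^2$. Also $g_t^+(x)\le\|x-x'\|$, because $g_t(x')\le0$. Since $\alpha/2\ge\lambda_t$,
$$\langle\nabla_t,x-u_t\rangle+\lambda_tg_t^+(x)^2\le\frac1{2\alpha}+\alpha\big(\|u_t-x\|^2-\|u_t-x'\|^2\big).$$
For $t\ge2$, Assumption 1 gives
$$\alpha_{i,t}\|u_t-x_{i,t}\|^2-\alpha_{i,t-1}\|u_{t-1}-x_{i,t}\|^2\le\alpha_{i,t}-\alpha_{i,t-1}+2\alpha_{i,T}\|u_t-u_{t-1}\|.$$
Summing over $t$ and using $\alpha_{i,t}\ge2^{-i}\sqrt T$,
$$\sum_t\Big(\langle\nabla_t,x_{i,t}-u_t\rangle+\lambda_tg_t^+(x_{i,t})^2\Big)\le2^{i-1}\sqrt T+(1+2p)\alpha_{i,T}.\tag{10}$$
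The left side equals $\sum_t\ell_{i,t}+\sum_t\langle\nabla_t,\bar x_t-u_t\rangle$.

**Combining the experts:** Let $h_t=\sum_jw_{j,t}g_t^+(x_{j,t})^2$. Convexity of $(g_t^+)^2$ gives $h_t\ge v_t^2$. The linear parts of the $\ell_{j,t}$ average to zero, so $\sum_jw_{j,t}\ell_{j,t}=\lambda_th_t$. Since $g_t^+\le1$,
$$\eta_t\sum_jw_{j,t}\ell_{j,t}^2\le2\eta_t+2\eta_t\lambda_t^2h_t\le\frac2{\sqrt T}+\frac{\lambda_th_t}2.$$
Lemma 4 and $\pi_i\ge2^{-i-1}$ now give
$$\frac{W_T}2\le\frac12\sum_t\lambda_th_t\le\sum_t\ell_{i,t}+2\sqrt T+(4\lambda_T+\sqrt T)(i+1)\ln2.\tag{11}$$

**Choosing the expert:** Put $q=1+p\le T$, and take $i$ with $2^i\le\sqrt q<2^{i+1}$. Then $i+1\le2^i\le\sqrt q$ and $\alpha_{i,T}\le2\lambda_T+2\sqrt{T/q}$. Adding (10) and (11),
$$\begin{aligned}\sum_t\langle\nabla_t,\bar x_t-u_t\rangle+\frac{W_T}2&\le\tfrac12\sqrt{qT}+\big(4q\lambda_T+4\sqrt{qT}\big)+2\sqrt T+0.7\sqrt q\,(4\lambda_T+\sqrt T)\\&\le7.5\sqrt{qT}+7q\lambda_T.\qquad\blacksquare\end{aligned}$$

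### B.3 Proof of Lemma 3

If $\epsilon=0$, every round is unguarded and $x_t=\bar x_t$, so both claims hold. Assume $\epsilon>0$.

**Cost of the margin:** By induction, $\beta_t=\max_{\tau<t}(\tilde v_\tau-\mu(t-\tau))^+$ for $t\ge2$. In particular, $\beta_t\le1$. For $v\ge0$ we have $\sum_{j\ge1}(v-\mu j)^+\le v^2/(2\mu)$. Hence
$$\sum_t\delta_t\le\frac2\epsilon\sum_t\beta_t\le\frac1{\epsilon\mu}\sum_{t\text{ guarded}}v_t^2\le\frac14\sum_t\lambda_tv_t^2=\frac{W_T}4.$$

**Benefit of the margin:** Let $\xi_t=(g_t(o_t)+\epsilon/2)^+$. If $\delta_t=1$, then $g_t(x_t)=g_t(o_t)\le\xi_t$. Otherwise $\delta_t\epsilon/2=\beta_t$, and convexity gives
$$g_t(x_t)\le(1-\delta_t)v_t+\delta_t(\xi_t-\epsilon/2)\le v_t-\beta_t+\xi_t.$$
In both cases,
$$g_t^+(x_t)\le(v_t-\beta_t)^+ +\xi_t.\tag{12}$$
In an unguarded round, the first term is at most $v_t$. In every round,
$$(\tilde v_t-\beta_t)^+=\max\{\beta_t,\tilde v_t\}-\beta_t\le\beta_{t+1}-\beta_t+\mu.$$
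So the first terms of (12), summed over guarded rounds, total at most $1+\mu T$.

**Error of the anchor:** Put $\theta_t=\|o_{t+1}-o_t\|$. Each projection is onto a convex set containing $x^\circ$, so
$$\theta_t^2\le\|o_t-x^\circ\|^2-\|o_{t+1}-x^\circ\|^2,\qquad\text{and hence}\qquad\sum_t\theta_t^2\le1.$$
Since $g_t(o_t)\le\theta_t-\epsilon$, we have $\xi_t\le(\theta_t-\epsilon/2)^+\le\min\{\theta_t,\theta_t^2/(2\epsilon)\}$. It follows that $\sum_t\xi_t\le\min\{\sqrt T,1/(2\epsilon)\}$. Summing (12) completes the proof. $\blacksquare$

## C Proof of Corollary 1

In each part, we estimate $H$ for a family of profiles with a multiplier $M\ge1$. Theorem 3 with $M=1$ gives the upper bound, and Theorem 2 with $M=14400C$ gives the lower bound. Implied constants below depend only on $M$.

**(a)** Let $R(p)=M(1+p)^\kappa\sqrt T$, which is a profile for $T\ge M^2$. For $M=1$, Theorem 3 with $p=\lceil P(u)\rceil$ bounds the regret by $16(1+P(u))^\kappa\sqrt T$, as required.

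Put $J=(\sqrt T/M)^{1/\kappa}\in[1,T]$. Then $m_k=\lfloor4^{-k/\kappa}J\rfloor\le4^{-k}J$, so (1) gives
$$H^2\le\tfrac43T\,(J-\epsilon H)^+.$$
Hence $H\le\min\{\sqrt{4JT/3},\,J/\epsilon\}$. Inequality (2) with $m_0\ge J/2$ gives a lower bound of the same order. Since $J=\Theta(T^{1/(2\kappa)})$, the claim follows.

**(b)** Put $J=1+P$. Let $R(p)=M\sqrt{JT}$ for $p\le P$, and $R(p)=\infty$ otherwise. Choose $c$ so that $J\le T/(16M^2)$ for large $T$ and both values of $M$. Then $R$ is a profile.

Let $N=\lfloor\log_4(\sqrt{T/J}/M)\rfloor$, so that $N+1=\Theta(\log(T/J))$. We have $m_k=J$ for $k\le N$, and $m_k=0$ otherwise. Write $H=h\sqrt{JT}$ and $M'=4^{-N}\sqrt{T/J}\in[M,4M)$. With $j=N-k$, equation (1) becomes
$$h^2=\sum_{j=0}^N\big(1-4^jM'\epsilon h\big)^+.\tag{13}$$
Thus $h^2\le N+1$, with equality if $\epsilon=0$.

Let $\epsilon>0$. Either $M'\epsilon h\le1/2$, in which case $h^2\ge1/2$, or $h>1/(2M'\epsilon)\ge1/M$. In both cases $h=\Omega(1)$ and $M'h\ge1/2$. So the terms of (13) with $4^j\ge2/\epsilon$ vanish, which gives $h^2=O(\log(1/\epsilon))$.

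In particular, $h=O(\epsilon^{-1/2})$. Hence, for some $c'>0$ depending only on $M$, every term of (13) with $4^j\le c'\epsilon^{-1/2}$ is at least $1/2$. Together with $h=\Omega(1)$, this gives $h^2=\Omega(\min\{N+1,\log(1/\epsilon)\})$. We conclude that
$$H=\Theta\Big(\sqrt{JT\log\min\{T/J,\,1/\epsilon\}}\Big).\qquad\blacksquare$$
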